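# On the Nonexistence of Optimal Controls with $W^{1,2}$ States for a Class of Non-Newtonian Fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking problem, with $L^2$ controls and $W^{1,2}$ states, for the stationary generalized Navier–Stokes equations with viscosity $(1+|Dy|)^{\alpha(x)-2}$. The domain is bounded and Lipschitz, of dimension $n=2$ or $3$, and $3n/(n+2)<\alpha\le2$. We construct a log-Hölder continuous exponent, of arbitrarily small oscillation, for which the problem has no solution for any target other than a gradient. For this exponent no force in $L^q$, $q>n$, however small and smooth, produces a nonzero flow in $W^{1,2}$. The modulus of continuity is sharp up to a constant factor: if the log-Hölder constant is small at small scales, the problem has a solution for every target.

## 1 Introduction

The aim of this paper is to determine how much continuity the exponent of an electro-rheological fluid must have for its distributed control problem to be solvable in $W^{1,2}$. The state equation is

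$$-\operatorname{div}S_\alpha(Dy)+y\cdot\nabla y+\nabla\pi=u,\qquad \operatorname{div}y=0\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega, \tag{1.1}$$

where

$$S_\alpha(\xi)=(1+|\xi|)^{\alpha(x)-2}\xi .$$

Here $y$ is the velocity, $Dy$ its symmetric gradient, $\pi$ the pressure, and $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, a bounded Lipschitz domain. For $y_d\in L^2(\Omega)$ and $\nu>0$ we consider

$$(P_\alpha)\qquad\text{minimize } J(u,y)=\tfrac12\|y-y_d\|_2^2+\tfrac\nu2\|u\|_2^2\ \text{ over } (u,y)\in L^2\times W^{1,2}_0\text{ satisfying (1.1).}$$

For constant shear-thinning exponents, such problems were treated in the energy space by Arada [4] and Guerra [14]. Guerra, Tiago and Sequeira [15] considered continuous exponents with $1<\alpha\le2$ and stated that $(P_\alpha)$ has a solution. They obtain the optimal state as a limit in $W^{1,2}_0$. Their starting point is the theorem of Crispo and Grisanti [8], which gives $C^{1,\gamma}$ states for Hölder exponents and small forces in $L^q$, $q>n$.

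The standard assumption in the variable exponent theory is log-Hölder continuity [10]. It excludes the Lavrentiev gaps found by Zhikov [19] and by Balci, Diening and Surnachev [5]. It also yields a small gain of integrability; see [20], and [3] for a weaker condition in the case of the $p(x)$-Laplacian. Larger gains for the $p(x)$-Laplacian were proved by Acerbi and Mingione [2] and by Diening and Schwarzacher [11] when the log-Hölder constant vanishes, or is small, at small scales. We are not aware of an earlier example showing that such smallness is needed.

Put $p_c=3n/(n+2)$. Our main result, Theorem 2, states that whenever $p_c<p_0<p_1<s\le2$ there is a log-Hölder exponent with values in $[p_0,p_1]$ for which:

* the only solution of (1.1) in $W^{1,s}_0$ with a force in some $L^q$, $q>n$, is $y=0$;
* $(P_\alpha)$ has no solution, for any $\nu>0$ and any target $y_d$ that is not a gradient.

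Conversely, Theorem 1 shows that $(P_\alpha)$ is always solvable if $p_c<\alpha\le2$ on $\bar\Omega$ and the log-Hölder constant at small scales is below a threshold depending only on $\Omega$.

Thus, in this range and with $W^{1,2}$ states, the conclusion of [15] holds for moduli $o(1/\log(1/r))$ and can fail for moduli $O(1/\log(1/r))$. If only $C^{1,\gamma}$ states are admitted, as in [15, Definition 1], our example is degenerate, since the only state is the fluid at rest. In the larger energy space $W_0^{1,\alpha(\cdot)}$ minimizers do exist.

The construction has two stages. First, small obstacles steer the strain and raise it to a negative power of the length scale. This is related to the accumulation of non-Dini perturbations in linear equations [16], but here the effect of an obstacle grows with the strain. Second, thin broken plates concentrate the energy, in the spirit of the staircase laminates of Faraco [12]. Both stages must act on every solution, and not only on one prescribed in advance.

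Section 2 fixes the notation and collects classical results. Section 3 treats the tensor $S$ and nearly affine flows. Section 4 contains the construction in a cube, and Section 5 the proofs of the two theorems.

## 2 Notation and classical results

We write $\|\cdot\|_t$ and $\|\cdot\|_{1,t}$ for Lebesgue and Sobolev norms, $(\cdot,\cdot)$ for the $L^2$ pairing, and $\langle g\rangle_G$ for the mean over $G$. As usual, $t'=t/(t-1)$ and $t^*=nt/(n-t)$. Cubes are open and parallel to the axes, $tQ$ is the concentric dilate of $Q$, and the unit cube is centred at $0$. The space of trace-free symmetric matrices is $\mathbb S$.

The divergence-free fields in $\mathcal D(G)$ and in $W_0^{1,\beta(\cdot)}(G)$ form the spaces $\mathcal V(G)$ and $V_\beta(G)$. We omit $G$ when $G=\Omega$. Equations involving

$$\mathcal N_\beta y=-\operatorname{div}S_\beta(Dy)+y\cdot\nabla y$$

are tested with $\mathcal V$. We set

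$$[\beta]_{\log}=\sup_{x\ne x'}|\beta(x)-\beta(x')|\log\big(e+|x-x'|^{-1}\big),$$

and denote by $\ell(\beta)$ the limit, as $r\to0$, of the same supremum restricted to $|x-x'|<r$.

We fix $p_c<p_0<p_1<s\le2$ and put $m=(p_0^*)'$. Then $p_0>3/2$, $2p_0'<p_0^*$ and $p_0^*>n$. The Sobolev, Gagliardo–Nirenberg and Korn inequalities give

$$\|y\cdot\nabla y\|_m\le C\|y\|_{1,p_0}^2,\qquad \|y\|_4^2\le C\|y\|_2^{2-p_c}\|Dy\|_{p_0}^{p_c}\qquad(y\in V_{p_0}). \tag{2.1}$$

**Lemma 1.** *Let $G$ be a bounded Lipschitz domain and let $\beta$ be log-Hölder with values in $[3/2,2]$.*

1. *The maximal operator is bounded on $L^\beta(G)$, and $\mathcal V(G)$ is dense in $V_\beta(G)$.*
2. *For $y\in W^{1,\beta}(G)$ there is a skew matrix $W$ with $\|\nabla y-W\|_\beta\le C\|Dy\|_\beta$. One may take $W=0$ if $y$ vanishes on $\partial G$ or on a fixed fraction of $G$.*
3. *Every $g\in L^\beta(G)$ of mean zero is the divergence of some $b\in W_0^{1,\beta}(G)$ with $\|\nabla b\|_\beta\le C\|g\|_\beta$.*

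*The constants depend only on $G$ and a bound for $[\beta]_{\log}$. They are uniform over domains of bounded diameter that are star-shaped with respect to a ball of fixed radius.*

*Proof.* See [10, Chapters 4 and 14]. ∎

**Lemma 2.** *Let $z\in W^{1,2}$ solve $\operatorname{div}(\mathbb ADz-T)=\nabla\pi$, $\operatorname{div}z=0$, with $\mathbb A$ uniformly positive definite on $\mathbb S$. If $\mathbb A,T\in C^{k,\gamma}$, then $z\in C^{k+1,\gamma}_{\rm loc}$, with the usual interior estimates.*

*Proof.* See [13]. ∎

**Lemma 3.** *Let $\beta:\bar\Omega\to(p_c,2]$ be log-Hölder, $K\ge0$ and $g\in L^2$. Then $\mathcal N_\beta y+Ky=g$ has a solution in $V_\beta$. If $g_j\rightharpoonup g$ in $L^2$, any corresponding solutions in $V_\beta$ have a subsequence converging in $L^2$ to a solution in $V_\beta$ for $g$.*

*Proof.* This is the classical monotone operator argument; see [17]. ∎

## 3 Properties of the extra tensor $S$

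For $a\in[3/2,2]$ define

$$\Phi_a(\xi)=\int_0^{|\xi|}(1+t)^{a-2}t\,dt,\qquad w_a(\xi)=S_a(\xi):\xi,\qquad H_a(\xi,\zeta)=(1+|\xi|+|\zeta|)^{a-2}|\xi-\zeta|^2 .$$

These quantities increase with $a$.

**Proposition 1.** *Uniformly in $a\in[3/2,2]$,*

$$H_a(\xi,\zeta)\simeq(S_a(\xi)-S_a(\zeta)):(\xi-\zeta)\simeq\Phi_a(\xi)-\Phi_a(\zeta)-S_a(\zeta):(\xi-\zeta), \tag{3.1}$$

$$|S_a(\xi)-S_a(\zeta)|^2\le C(1+|\zeta|)^{a-2}H_a(\xi,\zeta),\qquad H_a(\xi,\zeta)\le CH_a(\xi,\xi')+CH_a(\xi',\zeta), \tag{3.2}$$

$$c\min(t^2,t^a)\le H_a(\xi,\zeta)/w_a(\zeta)\le t^2,\qquad t=|\xi-\zeta|/|\zeta|. \tag{3.3}$$

*For matrix fields,*

$$\|\xi-\zeta\|_a^2\le\big\|1+|\xi|+|\zeta|\big\|_a^{2-a}\int H_a(\xi,\zeta). \tag{3.4}$$

*Proof.* For (3.1) and (3.2) see [9]. Inequality (3.3) follows from $1+|\zeta|\le1+|\xi|+|\zeta|\le(2+t)(1+|\zeta|)$, and (3.4) is Hölder's inequality. ∎

At $E\ne0$ we have $S_a'(E)=(1+|E|)^{a-2}\mathbb A$, where

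$$\mathbb A\zeta=\zeta+b(\zeta:\hat E)\hat E,\qquad \hat E=\frac E{|E|},\qquad b=\frac{(a-2)|E|}{1+|E|}\in[-\tfrac12,0]. \tag{3.5}$$

For a constant $p\in[p_0,p_1]$ and $E\in\mathbb S\setminus\{0\}$, define the relative excess by

$$\mathcal E(y;Q,E)^2=\langle H_p(Dy,E)\rangle_Q/w_p(E).$$

If $\mathcal E\le1$, then $\langle|Dy-E|^p\rangle_Q^{1/p}\le C\mathcal E|E|$ by (3.3). The constants in this section do not depend on $p$, $Q$ or $E$.

**Proposition 2.** *There are $\theta_0,\varepsilon_0\in(0,1/4)$ and $C$ with the following property. Let $h\in W^{1,p}(Q)$ be divergence free, with $(S_p(Dh)-T,\nabla\varphi)=0$ for all $\varphi\in\mathcal V(Q)$. Assume*

$$\mathcal E(h;Q,E)\le\varepsilon\le\varepsilon_0,\qquad\langle|T|^{p'}\rangle_Q^{1/p'}\le\varepsilon_0\varepsilon|S_p(E)|.$$

*Then $\mathcal E(h;\theta_0Q,E')\le\theta_0^{1/2}\varepsilon$ for some $E'$ with $|E'-E|\le C\varepsilon|E|$.*

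*Proof.* We use the usual blow-up argument in the unit cube. If no $\varepsilon_0$ works, take counterexamples $h_j,T_j,p_j,E_j,\varepsilon_j$ for $\varepsilon_0=1/j$, whose tensors (3.5) converge to some $\mathbb A$. Put

$$z_j=\frac{h_j-E_jx}{\varepsilon_j|E_j|},\qquad A_j(\zeta)=\frac{S_{p_j}(E_j+\varepsilon_j|E_j|\zeta)-S_{p_j}(E_j)}{\varepsilon_j|S_{p_j}(E_j)|},\qquad\sigma_j=A_j(Dz_j).$$

After subtracting rigid motions, $\|z_j\|_{1,p_j}\le C$. Along a subsequence, $z_j\to z$ weakly in $W^{1,3/2}$ and strongly in $L^2$.

By (3.2), $\|\sigma_j\|_2\le C$ and $|A_j(\zeta)|\le C|\zeta|$. Since $A_j\to\mathbb A$ locally uniformly and $Dz_j$ is equi-integrable, $\sigma_j\rightharpoonup\mathbb ADz$ in $L^2$. The normalized tensors $T_j$ tend to zero in the $L^{p_j'}$ norms, so the normalized pressures are bounded in $L^2$. Hence $z$ solves the homogeneous linear system, and $|Dz|+|\nabla Dz|\le C$ in $\frac12Q$ by Lemma 2.

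Let $0\le\chi\le1$ be a cut-off function equal to $1$ on $\theta_0Q$ and supported in $2\theta_0Q$. Test the equations, with their pressures, by $\chi z_j$, and the limit equation by $\chi z$. The strong convergence of $z_j$ gives $\int\chi\sigma_j:Dz_j\to\int\chi\mathbb ADz:Dz$. With $\zeta=Dz(0)$ it follows that

$$\int\chi(\sigma_j-A_j(\zeta)):(Dz_j-\zeta)\to\int\chi\mathbb A(Dz-\zeta):(Dz-\zeta)\le C\theta_0^{n+2}.$$

By (3.1), $E_j'=E_j+\varepsilon_j|E_j|\zeta$ satisfies $\mathcal E(h_j;\theta_0Q,E_j')\le C\theta_0\varepsilon_j$ for large $j$. This is a contradiction if $C\theta_0<\theta_0^{1/2}$. ∎

We shall work under the following hypothesis in a cube $Q$ of side $r$.

**(H)** The exponent satisfies $\beta-p\in\mathcal D(\frac12Q)$ and $p\le\beta\le p_1$. The field $y\in W^{1,s}(Q)$ is divergence free, $f\in L^m(Q)$, and

$$(S_\beta(Dy),D\varphi)=(f,\varphi)\qquad\text{for all }\varphi\in\mathcal V(Q). \tag{3.6}$$

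The force is measured by $\mathcal M(Q)=r\langle|f|^m\rangle_Q^{1/m}$. The scaling $y\mapsto y(x_0+rx)/r$ preserves $\mathcal E$ and $\mathcal M$, so we may take $Q$ to be the unit cube.

Let $h$ minimize $\int_Q\Phi_p(Dh)$ in $y+V_p(Q)$. Since $\int_QDh=\int_QDy$, (3.1) gives $\mathcal E(h;Q,E)\le C\varepsilon$, where $\varepsilon=\mathcal E(y;Q,E)$. If $\varepsilon$ is small, we iterate Proposition 2 around each point of $\frac12Q$. Campanato's criterion yields

$$|Dh(x)-E|\le C\varepsilon|E|,\qquad|Dh(x)-Dh(x')|\le C\varepsilon|E||x-x'|^{1/2}\qquad(x,x'\in\tfrac12Q). \tag{3.7}$$

In particular, $y-h\in V_\beta(Q)$.

**Proposition 3.** *Assume (H) in the unit cube, and let $F\in\mathbb S\setminus\{0\}$. Let $v\in y+V_\beta(Q)$ satisfy $\|Dy\|_p+\|Dv\|_p\le A|F|$. Suppose that $\mathcal M(Q)\le\kappa_0|S_p(F)|$ and*

$$|(S_\beta(Dv)-R,D\varphi)|\le\kappa_0|S_p(F)|\,\|D\varphi\|_p\qquad\text{for all }\varphi\in\mathcal V(Q),$$

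*where $|R|\le\kappa|S_\beta(Dv)|$ for a bounded function $\kappa$. Then*

$$\int_QH_p(Dy,Dv)\le C_A\kappa_0^2w_p(F)+C\int_Q(\kappa^2+\kappa^3)w_\beta(Dv).$$

*Proof.* Take $\varphi=y-v$. By (3.1) and the Sobolev and Korn inequalities,

$$c\int H_\beta(Dy,Dv)\le C\kappa_0|S_p(F)|\|D\varphi\|_p+\int|R||D\varphi|.$$

By (3.4), the first term on the right is at most $C_A\kappa_0w_p(F)^{1/2}(\int H_p(Dy,Dv))^{1/2}$. With $t=|D\varphi|/|Dv|$, the second integrand is at most $\kappa t\,w_\beta(Dv)$. Use $\kappa t\le\epsilon\min(t^2,t^{3/2})+C_\epsilon(\kappa^2+\kappa^3)$ and (3.3), and absorb. ∎

## 4 Amplification of the shear rate

A *pattern* in the unit cube $Q$ consists of a function $\psi\in\mathcal D(\frac12Q)$ with $0\le\psi\le1$, and of finitely many disjoint congruent cubes in $\frac12Q\setminus\operatorname{supp}\psi$. These cubes are its *children*, and their total measure is required to be at most $1/8$. An exponent *carries the pattern with amplitude $a$* if $\beta=p+a\psi$ outside the children.

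Under (H), we measure the distance of the flow from a strain $F$, and the effect of the exponent inside a cube, by

$$\Delta(Q,F)=\inf_{E\in\mathbb S\setminus\{0\}}\Big\{\frac{|E-F|}{|F|}+K_0\,\mathcal E(y;Q,E)\Big\},\qquad\Gamma(Q,F)=\Big\langle\frac{(\mu-1)^2}\mu\Big\rangle_Q,\quad\mu=(1+2|F|)^{\beta-p}.$$

The constant $K_0\ge1$ is fixed in Proposition 4. When $\Delta$ is small the infimum is attained, and (3.7) gives $|Dh-F|\le C\Delta|F|$ in $\frac12Q$.

Fix a nonzero $\psi_0\in\mathcal D(B_1)$ with $0\le\psi_0\le1$. For $\mathbb A$ as in (3.5), let $z$ be the decaying solution in $\mathbb R^n$ of

$$\operatorname{div}(\mathbb ADz+\psi_0\hat E)=\nabla\pi,\qquad\operatorname{div}z=0. \tag{4.1}$$

It is the convolution of $\psi_0$ with a kernel that is smooth away from $0$ and homogeneous of degree $1-n$. Thus $|\nabla^jz|\le C_j(1+|x|)^{1-n-j}$.

**Lemma 4.** *There are $c_0>0$ and finitely many distinct points $x_i$, $|x_i|>2$, such that $\max_iDz(x_i):W\ge c_0$ for all unit matrices $\hat E,W\in\mathbb S$ and all $b\in[-\frac12,0]$.*

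*Proof.* For $\xi\ne0$, let $P_\xi$ be the orthogonal projection of $\mathbb S$ onto $\{v\otimes\xi+\xi\otimes v:v\perp\xi\}$. The map $\psi_0\mapsto Dz:W$ has Fourier multiplier

$$-\frac{P_\xi\hat E:W}{1+b|P_\xi\hat E|^2},\qquad\text{where}\quad\tfrac12|\xi|^4P_\xi\hat E:W=|\xi|^2\hat E\xi\cdot W\xi-(\hat E\xi\cdot\xi)(W\xi\cdot\xi).$$

The multiplier vanishes at the eigenvectors of $\hat E$. If it vanished identically, the irreducible real polynomial $|\xi|^2$ would divide $\hat E\xi\cdot\xi$ or $W\xi\cdot\xi$. This is impossible for nonzero trace-free matrices.

The multiplier is therefore not constant. Away from the origin its kernel is nonzero, homogeneous of degree $-n$, and has mean zero on spheres [18, Chapter III]. The kernel is thus positive in some cone, and $Dz:W>0$ at some point with $|x|>2$. Continuity and compactness of the set of parameters finish the proof. ∎

For small $\rho>0$, the *steering pattern* has $\psi(x)=\psi_0(x/\rho)$. Its children are obtained by subdividing, as finely as we wish, the cubes $K_i$ of centre $\rho x_i$ and side $\rho^{3/2}$.

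**Proposition 4.** *There are $K_0,C_1\ge1$ and $c_1\in(0,1)$ such that the following holds for all small $\rho$. Assume (H), and let $\beta$ carry the steering pattern with amplitude $a>0$. Put $\eta=a\log(1+|F|)$ and suppose that*

$$\Delta(Q,F)\le\rho^n,\quad\eta\le\rho^n,\quad\mathcal M(Q)\le\rho^n\eta|S_p(F)|,\quad|F'|\ge|F|,\quad|F'-F|\le c_1\eta|F|.$$

*Suppose also that $\Gamma(Q',F')\le\rho\eta^2$ for every child $Q'$. Then the children satisfying*

$$\Delta(Q',F')\le\max\{\Delta(Q,F)-c_1\eta,\ C_1\eta\} \tag{4.2}$$

*have total measure at least $\omega_1=\rho^{3n/2}/2$.*

*Proof.* Let $z$ solve (4.1) with the parameters (3.5) associated with $p$ and $F$. Cut $z$ off and correct the divergence on an annulus. This gives $z^\rho\in\mathcal V(B_{1/(5\rho)})$, equal to $z$ on $B_{1/(8\rho)}$, with $|\nabla(z^\rho-z)|\le C\rho^n$. Set

$$v=h+\eta|F|\rho\,z^\rho(x/\rho).$$

In $\frac12Q$, both $Dh$ and $Dv$ equal $F+O(\rho^n|F|)$. Hence $(1+|Dv|)^{a\psi}=1+\eta\psi(1+O(\rho^n))$, and Taylor's formula gives

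$$S_{p+a\psi}(Dv)-S_p(Dh)=\eta|S_p(F)|\big[(\mathbb ADz+\psi_0\hat F)(x/\rho)+O(\rho^n)\big].$$

This also holds outside $\frac12Q$, where the left side vanishes and $Dz(x/\rho)=O(\rho^n)$.

By (4.1) and the equation for $h$, Proposition 3 applies with $\kappa_0=C\eta\rho^n$ and $R=S_\beta(Dv)-S_{p+a\psi}(Dv)$. The tensor $R$ is supported in the children. There $\kappa=1-1/\mu_v$, with $\mu_v=(1+|Dv|)^{\beta-p}$, so that $\kappa^2w_\beta(Dv)=\mu_v^{-1}(\mu_v-1)^2w_p(Dv)$. Since $|Dv|\le2|F'|$ in the children,

$$\int_QH_p(Dy,Dv)\le C\eta^2(\rho^{2n}+\rho^{1+3n/2})w_p(F)\le C\rho\eta^2|K_i|w_p(F). \tag{4.3}$$

Let $E$ realize $\Delta=\Delta(Q,F)=d+K_0\varepsilon$, where $\varepsilon=\mathcal E(y;Q,E)$ and $F-E=d|F|W$ with $|W|=1$. Choose $i$ so that $Z=Dz(x_i)$ satisfies $Z:W\ge c_0$, and put

$$E'=Dh(\rho x_i)+\eta|F|Z.$$

By (3.7), $|Dv-E'|\le C\rho^{1/2}(\varepsilon+\eta)|F|$ on $K_i$. By (4.3) and Chebyshev's inequality, at least half of the children in $K_i$ satisfy $\mathcal E(y;Q',E')\le C\rho^{1/2}(\varepsilon+\eta)$. For these children,

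$$\Delta(Q',F')\le|dW-\eta Z|+C_0\varepsilon+c_1\eta+CK_0\rho^{1/2}(\varepsilon+\eta),$$

where $C_0\ge1$ comes from (3.7). Expanding the square shows that $|dW-\eta Z|\le\max\{d-c_0\eta/2,\,C\eta\}$.

We may assume $c_0\le1$. Take $K_0=4C_0$, $c_1=c_0/6$ and $\rho$ small. Then $\Delta(Q',F')\le\max\{\Delta-c_1\eta,\ \Delta/2+C\eta\}$, which implies (4.2). ∎

The second pattern is a thin stiff plate cut by narrow gaps. Let

$$N=\frac{e_1\otimes e_2+e_2\otimes e_1}{\sqrt2},\qquad\mathbf n=\frac{e_1+e_2}{\sqrt2},\qquad x'=x-(x\cdot\mathbf n)\mathbf n.$$

Take $\delta>0$ small, $0<\tau\le\delta^6$ and $\lambda\ge\delta^{-2}$. Let $d$ be the largest integer power of $2$ not exceeding $\tau\lambda^{1-p}$, and set

$$P=\{|x\cdot\mathbf n|<d,\ |x'|<1/8\}.$$

Choose a dilate $P_0\Subset P$ with $|P\setminus P_0|\le\lambda^{-6}d$. Choose cut-off functions $\zeta\in\mathcal D(P)$, equal to $1$ on $P_0$, and $\chi=\chi(x')$, supported in $|x'|<1/8$, equal to $1$ for $|x'|\le1/8-\delta^2$, with $|\nabla\chi|\le C\delta^{-2}$.

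Let $\sigma$ be the $1$-periodic function equal to $\lambda$ on an interval of length $1/(2\lambda-1)$ and to $1/2$ on the rest of the period. Its mean is $1$, so $\sigma-1=B''$ for a periodic $B\in C^{1,1}$. For $l>0$ put

$$\Psi=\sqrt2\,l^2\zeta B(x_2/l),\qquad z_P=\partial_2\Psi\,e_1-\partial_1\Psi\,e_2,\qquad\mathcal G=P_0\cap\{\sigma(x_2/l)=\lambda\}.$$

We fix $l$ so small that

$$|Dz_P-\zeta(\sigma(x_2/l)-1)N|\le\delta,\qquad|\mathcal G|\simeq d/\lambda,\qquad\int_{\mathcal G}(1-\chi)\le C\delta^2d/\lambda. \tag{4.4}$$

The *plate pattern* has $\psi\in\mathcal D(P_0\setminus\bar{\mathcal G})$, chosen so that $X=P\setminus(\mathcal G\cup\{\psi=1\})$ has measure at most $2\lambda^{-6}d$. Its children are cubes, as small as we wish, contained in the gaps $\mathcal G$ and covering at least half of them.

**Proposition 5.** *Assume (H). Let $F=GN$ with $G\ge2$, and $F'=\lambda F$. Let $\beta$ carry the plate pattern with the amplitude $a$ defined by*

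$$S_{p+a}(F/2)=S_p(F'),\qquad\text{so that}\quad(1+G/2)^a\simeq\lambda^{p-1}. \tag{4.5}$$

*Suppose that $\Delta(Q,F)\le\delta$, $\mathcal M(Q)\le\tau|S_p(F)|$, and $\Gamma(Q',F')\le\delta^2$ for every child. Then the children with $\Delta(Q',F')\le C_2\delta$ have total measure at least $\omega_2=c_2\tau\lambda^{-p}$. The positive constants $c_2,C_2$ do not depend on $\delta,\tau,\lambda,G,p$.*

*Proof.* Put $v=h+Gz_P$. Since $\lambda^p|\mathcal G|\simeq\tau$, we have $\|Dv\|_p\le CG$. Define

$$R=\mathbf 1_P\big(S_\beta(Dv)-S_p(Dh)-\chi S_p(F')\big).$$

The matrix $N_0=N-I/\sqrt2$ satisfies $N_0\mathbf n=0$. For $\varphi\in\mathcal V(Q)$, integration by parts in $P$ therefore produces no boundary term:

$$(S_\beta(Dv)-R,D\varphi)=|S_p(F')|\int_P\chi N_0:\nabla\varphi=-|S_p(F')|\int_P\varphi\cdot N_0\nabla\chi .$$

As $\int_P|\varphi|\le2d\|\nabla\varphi\|_1$, Proposition 3 applies with $\kappa_0=C\tau\delta^{-2}$. Note that $\kappa_0^2\le C\delta^2\tau$. We estimate $\int(\kappa^2+\kappa^3)w_\beta(Dv)$ on the three parts of $P$, using

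$$|S_p(Dh)|\le C\lambda^{1-p}|S_p(F')|\le C\delta|S_p(F')|.$$

* On $\{\psi=1\}$ we have $Dv=F/2+O(\delta G)$. By (4.5), $\kappa\le C(\delta+1-\chi)$ and $w_\beta(Dv)\simeq\lambda^{p-1}G^p$. Moreover $\int_P(1-\chi)\le C\delta^2d$.
* On $\mathcal G$ we have $Dv=F'+O(\delta G)$. With $\mu_v$ as in the preceding proof, $|R|\le(\mu_v-1+C(\delta+1-\chi))|S_p(Dv)|$. Thus $\kappa\le C$ and
$$\kappa^2w_\beta(Dv)\le C\big(\mu_v^{-1}(\mu_v-1)^2+\delta^2+1-\chi\big)\lambda^pG^p.$$
* On $X$ we have $G/4\le|Dv|\le2\lambda G$ and $p\le\beta\le p+a$. Thus $\kappa\le C\lambda$ and $w_\beta(Dv)\le C\lambda^2\lambda^{p-1}G^p$.

By (4.4), the bound on $|X|$ and the hypothesis on $\Gamma$, each part contributes at most $C\delta^2\tau G^p$. Hence

$$\int_QH_p(Dy,Dv)\le C\delta^2\tau G^p\le C\delta^2|\mathcal G|\,w_p(F').$$

Since $Dv=F'+O(\delta G)$ in $\mathcal G$, at least half of the children have $\mathcal E(y;Q',F')\le C\delta$. ∎

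We now nest the two patterns.

**Proposition 6.** *There are $L,\varepsilon_1>0$, depending only on $n,p_0,p_1,s$, with the following property. Let $Q$ be a cube, $p\in[p_0,p_1)$, $E\in\mathbb S\setminus\{0\}$, $M>0$ and $0<\varsigma<p_1-p$. Then there is an exponent $\beta$ with*

$$\beta-p\in\mathcal D(Q),\qquad p\le\beta\le p+\varsigma,\qquad[\beta]_{\log}\le L,$$

*such that no divergence-free solution of (3.6) satisfies both $\|f\|_m+\|y\|_{1,s}\le M$ and $\mathcal E(y;Q,E)\le\varepsilon_1$.*

*Proof. Step 1: the constants.* Fix $\rho$ small, and then $\delta$ small with $(1+C_2)\delta\le\rho^n$. Put

$$\varepsilon_1=\frac{\rho^n}{2K_0},\qquad\eta_*=\frac\delta{C_1},\qquad I=\Big\lceil\frac{\rho^n}{c_1\eta_*}\Big\rceil,\qquad\tau=\delta^6\eta_*^2 .$$

Since $s>p_1$, we can fix $\lambda\ge\delta^{-2}$ such that

$$(3/\omega_1)^I(3/\omega_2)\le\lambda^s/2\qquad\text{for all }p\in[p_0,p_1]. \tag{4.6}$$

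Take the children of the two patterns with sides at most $\omega_1/12$ and $c_2\tau\lambda^{-2}/12$, respectively. As $d$ is a power of $2$, only finitely many patterns are needed for all $p$.

*Step 2: the schedule.* Let $k_0$ be large. For $k\ge k_0$ we define a pattern, a strain $F_k$, a number $\eta_k$ and an amplitude $a_k$. Start with $F_{k_0}=E$ and write $g_k=\log(1+|F_k|)$. At every steering step we take $a_k=\eta_k/g_k$.

The first stage consists of steering steps with

$$\eta_k=\min\{\eta_*,\ 8g_k/(c_1k)\}.$$

We move $F_k$ along the sphere $|F|=|E|$ to $|E|N$, by arcs of length $c_1\eta_k|E|$, the last arc being possibly shorter. This takes finitely many steps, because $\sum1/k=\infty$. Afterwards we put $F_{k+1}=(1+c_1\eta_k)F_k$.

The stage ends at the first index $k_1$ for which $F_{k_1}$ is a positive multiple of $N$ and $\eta_{k_1}=\eta_*$. Such an index exists. Otherwise $|F_k|\to\infty$, and eventually

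$$g_{k+1}\ge g_k+c_1\eta_k/4=(1+2/k)g_k.$$

This gives $g_k\ge ck^2$, contradicting $\eta_k<\eta_*$. At the end of the stage, $g_{k_1}\ge c_1\eta_*k_1/8$. In particular $|F_{k_1}|\ge2$ if $k_0$ is large.

The second stage starts at $k_1$, has $\eta_k=\eta_*$, and consists of $j$ cycles, with $j$ to be chosen last. A cycle is made of $I$ steering steps with $F_{k+1}=F_k$, followed by one plate step with $F_{k+1}=\lambda F_k$ and amplitude (4.5). In this stage $\log|F_k|\ge ck$.

In both stages, therefore,

$$|F_{k+1}|\ge|F_k|,\qquad\tfrac12\le\eta_{k+1}/\eta_k\le2,\qquad a_k\le C/k, \tag{4.7}$$

with $C$ depending only on $n,p_0,p_1,s$.

*Step 3: the exponent.* Divide $Q$ into congruent cubes with side in $[2^{-k_0-1},2^{-k_0}]$. These form generation $k_0$. In each cube of generation $k$, place a scaled copy of the $k$-th pattern with amplitude $a_k$. Its children belong to generation $k+1$. Leave the last generation empty, and let $\beta-p$ be the sum of all the functions so placed.

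These functions are nonnegative and have disjoint supports. Those of generation $k$ are bounded by $C/k$ and have Lipschitz constant at most $C^k/k$. Hence

$$[\beta]_{\log}\le\sup_{k\ge1,\ t>0}\frac Ck\min(1,C^kt)\log(e+1/t)=:L<\infty,$$

and $\beta\le p+\varsigma$ if $k_0$ is large.

Let $Q'$ belong to generation $k+1$, and let $i>k$. On the support of a steering function of generation $i$, the integrand of $\Gamma(Q',F_{k+1})$ is at most $C\eta_i^2$. This support fills a fraction at most $C\rho^n$ of its cube. For a plate, the integrand is at most $C\lambda^{p-1}$ on a fraction at most $Cd$, and $\lambda^{p-1}d\le\tau\le\rho^n\eta_i^2$. Consequently

$$\Gamma(Q',F_{k+1})\le C\rho^n\sum_{i>k}8^{k+1-i}\eta_i^2\le C\rho^n\eta_k^2\le\rho\eta_k^2. \tag{4.8}$$

Here $C$ does not depend on the choices in Step 1, so the last inequality holds for small $\rho$.

*Step 4: a chain of cubes.* Suppose that $y$ satisfies both inequalities in the statement. By Chebyshev's inequality, some cube $Q_{k_0}$ of generation $k_0$ has excess at most $2\varepsilon_1$, and means of $|f|^m$ and $|Dy|^s$ at most four times those over $Q$. We have $\mathcal M(Q_{k_0})\le C_{Q,M}2^{-k_0}$ and $\eta_{k_0}\ge c_E/k_0$. Thus, for $k_0$ large independently of $y$, the inequalities

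$$\Delta(Q_k,F_k)\le\rho^n,\qquad\mathcal M(Q_k)\le\delta^6\eta_k^2|S_p(F_k)| \tag{4.9}$$

hold for $k=k_0$.

We continue by induction. At a steering step, (4.8) and (4.9) allow us to apply Proposition 4. The $I$ steering steps of a cycle reduce $\Delta$ to at most $C_1\eta_*=\delta$, so Proposition 5 applies at the following plate step.

In both cases we obtain children of relative measure at least $\omega\in\{\omega_1,\omega_2\}$ that satisfy the conclusion of the proposition. Among them choose $Q_{k+1}$ such that the means of $|f|^m$ and $|Dy|^s$ are at most $3/\omega$ times those over $Q_k$. The choice of the side lengths gives $\mathcal M(Q_{k+1})\le\mathcal M(Q_k)/4$. Hence (4.9) persists, by (4.7).

In the last cube $Q_k$, (4.9) implies $\langle|Dy|\rangle_{Q_k}\ge|F_k|/2\ge\lambda^j$. Together with (4.6), this gives

$$\lambda^{sj}\le\langle|Dy|^s\rangle_{Q_k}\le\frac{4M^s}{|Q|}\Big(\frac3{\omega_1}\Big)^{k_1}\Big(\frac{\lambda^s}2\Big)^j .$$

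This is false for a sufficiently large $j$, chosen independently of $y$. ∎

## 5 Main Result

**Definition 1.** A pair $(u,y)\in L^2\times V_2$ is *admissible* for $\alpha$ if $\mathcal N_\alpha y=u$. A solution of $(P_\alpha)$ is an admissible pair that minimizes $J$.

Since $\alpha\le2$, the equation may equivalently be tested with $V_2$, as in [15]. We begin with the positive result. Its proof combines Zhikov's mollification argument [19] with the level set method of [6, 2].

**Proposition 7.** *There is $\ell_0=\ell_0(\Omega)>0$ with the following property. If $\alpha:\bar\Omega\to(p_c,2]$ satisfies $\ell(\alpha)<\ell_0$, and $y\in V_\alpha$ solves $\mathcal N_\alpha y=u\in L^2$, then $y\in V_2$.*

*Proof.* Let $\ell(\alpha)<\vartheta<1$, and extend $\alpha$ to $\mathbb R^n$ preserving its range and this inequality. Write $u=-\operatorname{div}U$ with $U\in L^6$, and put $T=y\otimes y+U$. Extend $y$ and $T$ by zero, and set

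$$g_1=\Phi_\alpha(Dy),\qquad g_2=\vartheta^{-3}|T|^{\alpha'}.$$

The constants $C$ in this proof depend only on $\Omega$.

*A local estimate.* Let $B=B_r(x_0)$, with $x_0\in\Omega$ and $r$ small. For a fixed large dilate $B^*$ of $B$, there is a domain $G$ with $\Omega\cap2B\subset G\subset\Omega\cap B^*$ which is star-shaped with respect to a ball of radius comparable to $r$. Suppose that

$$\langle g_1+g_2\rangle_{B^*}\le\lambda,\qquad1\le\lambda\le r^{-n-1},$$

and put $\Lambda=\lambda^{1/\alpha(x_0)}$. Then $\Lambda^{\alpha(x)}\simeq\lambda$ in $B^*$. In norms taken with the normalized measure of $B^*$,

$$\|Dy\|_\alpha\le C\Lambda,\qquad\|S_\alpha(Dy)\|_{\alpha'}\le C\lambda/\Lambda,\qquad\|T\|_{\alpha'}\le C\vartheta\lambda/\Lambda .$$

Let $\bar y=\mu*y$, where $0\le\mu\le C(\vartheta r)^{-n}$ is a mollifier supported in $B_{\vartheta r}$. If $3B\subset\Omega$, take $\mu$ radial, so that it preserves rigid motions. Otherwise take it supported in a cone such that $\bar y=0$ in $2B\setminus\Omega$. In that case $y$ vanishes on a fixed fraction of $4B$. In both cases, Korn's inequality and the maximal theorem give $\|\mathbf 1_{2B}(y-\bar y)\|_\alpha\le C\vartheta r\Lambda$.

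Let $\chi$ be a cut-off function between $B$ and $2B$. Test the equation with $\chi(y-\bar y)-b$, where $b$ corrects the divergence in $G$ and $\|\nabla b\|_\alpha\le C\vartheta\Lambda$. We obtain

$$\int\chi S_\alpha(Dy):D(y-\bar y)\le C\vartheta\lambda|B|.$$

For small $r$ we have $|D\bar y|\le r^{-n-2}$ in $2B$. Jensen's inequality for $\Phi_a$, with $a=\inf_{B^*}\alpha$, then gives

$$\Phi_\alpha(D\bar y)\le(1+C\vartheta)\,\mu*g_1\le C\vartheta^{-n}\lambda\qquad\text{in }2B.$$

Mollification changes $\chi$ by at most $C\vartheta$, so $\int\chi(\Phi_\alpha(D\bar y)-g_1)\le C\vartheta\lambda|B|$. By (3.1), $\int_BH_\alpha(Dy,D\bar y)\le C\vartheta\lambda|B|$. Where $g_1>4\Phi_\alpha(D\bar y)$ we have $|Dy|\ge2|D\bar y|$, and hence $H_\alpha(Dy,D\bar y)\ge cg_1$. Therefore

$$\int_{B\cap\{g_1>A\lambda\}}g_1\le C\vartheta\lambda|B|,\qquad A=C\vartheta^{-n}. \tag{5.1}$$

*Level sets.* For large $\lambda$, almost every point of $\{g_1>\lambda\}$ is the centre of a largest ball on which $g_1+g_2$ has mean $\lambda$. Select disjoint balls $B_i$ by Vitali's lemma and apply (5.1) to each $5B_i$. This gives

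$$\int_{\{g_1>A\lambda\}}g_1\le C\vartheta\int_{\{g_1>\lambda/4\}}g_1+C\vartheta\int_{\{g_2>\lambda/4\}}g_2 .$$

Let $1<t\le2/p_c$, so that $n(t-1)\le2/3$. Multiply by $\lambda^{t-2}$ and integrate over bounded intervals. The first term on the right is absorbed when $C\vartheta A^{t-1}\le1/2$, which holds for a small $\vartheta=\ell_0(\Omega)$. Thus $g_2\in L^t$ implies $g_1\in L^t$.

*Bootstrap.* Let $\alpha_0=\min\alpha$. If $g_1\in L^t$ with $t\ge1$ and $t\alpha_0<2$, then $y\in L^{t\alpha_0^*}$. Hence $g_2$, and with it $g_1$, is integrable to the power $\min\{t\alpha_0^*/(2\alpha_0'),\,2/p_c\}$. Since $\alpha_0^*>2\alpha_0'$, finitely many steps give $Dy\in L^2$. ∎

**Theorem 1.** *If $\alpha:\bar\Omega\to(p_c,2]$ satisfies $\ell(\alpha)<\ell_0(\Omega)$, then $(P_\alpha)$ has a solution for every $y_d\in L^2$ and every $\nu>0$.*

*Proof.* By Lemma 3 and the direct method, $J$ has a minimizer among the solutions in $L^2\times V_\alpha$. By Proposition 7 it is admissible. ∎

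The smallness assumption cannot be removed.

**Theorem 2 (Main Result).** *Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let $3n/(n+2)<p_0<p_1<s\le2$. There is a log-Hölder exponent $\alpha:\bar\Omega\to[p_0,p_1]$ with the following properties.*

1. *Let $y\in V_s$ solve $\mathcal N_\alpha y=u\in L^2$. If $u\in L^q$ for some $q>n$, or if $y\in C^1(\Omega)$, then $y=0$.*
2. *If $\nu>0$ and $y_d\in L^2$ is not a gradient, then $(P_\alpha)$ has no solution.*

If $y_d$ is a gradient, $(0,0)$ is trivially optimal. Decreasing $p_1$, we may assume that $(p_1-1)p_0'\le2$. The proof needs four more propositions, in which all exponents are continuous with values in $[p_0,p_1]$.

**Proposition 8.** *Let $\mathcal N_{\beta_j}y_j=u_j$, where $\beta_j\to\beta$ uniformly, $u_j\rightharpoonup u$ in $L^2$, and $y_j\rightharpoonup y$ in $V_s$. Then $y_j\to y$ in $W^{1,p_1}$, and $\mathcal N_\beta y=u$.*

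*Proof.* By (2.1), $u_j-y_j\cdot\nabla y_j$ is bounded in $L^m$, while $y_j\to y$ in $L^{m'}$. Also $S_{\beta_j}(Dy)\to S_\beta(Dy)$ in $L^{s'}$. Testing with $y_j-y$ gives $\int H_{p_0}(Dy_j,Dy)\to0$. By (3.4) and interpolation, $y_j\to y$ in $W^{1,p_1}$. We can then pass to the limit in the equation. ∎

The next statement is a locally uniform form of partial regularity; compare [1].

**Proposition 9.** *Fix $q>n$ and $M>0$. Let $\mathcal K$ be the set of $y\in V_s$ that solve $\mathcal N_\beta y=u$ for some $M$-Lipschitz $\beta$, with $\|u\|_q+\|y\|_{1,s}\le M$. Let $y_0\in\mathcal K$, let $x_0$ be an $L^s$-Lebesgue point of $(y_0,\nabla y_0)$ with $E=Dy_0(x_0)\ne0$, and let $\varepsilon>0$.*

*Then there is a ball $B\ni x_0$ such that, for every $y\in\mathcal K$ close enough to $y_0$ in $W^{1,p_1}$, the field $Dy$ is Hölder continuous in $B$ and $|Dy-E|\le\varepsilon|E|$ there.*

*Proof.* Fix a small $\varepsilon'>0$ and put $\gamma=\min(1/2,1-n/q)$. For $x\in B_r(x_0)$, let $p=\beta(x)$, and let $Q_j$ be the cube of centre $x$ and side $r_j=\theta_0^jr$. If $r$ is small and $y$ is then taken close to $y_0$,

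$$\mathcal E(y;Q_0,E)\le\varepsilon',\qquad\langle|y|+|\nabla y|\rangle_{Q_0}\le C.$$

Here and below $C$ is independent of $r,j,x,y$. We claim that $\mathcal E(y;Q_j,E_j)\le\varepsilon'\theta_0^{\gamma j}$, where $E_0=E$ and $|E_{j+1}-E_j|\le C\varepsilon'\theta_0^{\gamma j}|E|$.

Assume this up to the index $j$. Then $\langle|Dy|^p\rangle_{Q_i}\le C$ for $i\le j$. Applying the Korn and Poincaré inequalities on the successive cubes, we get $\langle|\nabla y|^p\rangle_{Q_j}^{1/p}\le C(j+1)$ and $|\langle y\rangle_{Q_j}|\le C$.

Write $u=-\operatorname{div}U$, with $U$ bounded in $C^{0,\gamma}$. The equation takes the form in Proposition 2, with

$$T=\big(S_p(Dy)-S_\beta(Dy)\big)+\big(y\otimes y-\langle y\rangle_{Q_j}\otimes\langle y\rangle_{Q_j}\big)+\big(U-U(x)\big).$$

The first term is bounded by $Cr_j(1+|Dy|)^{p-1+(s-p_1)/6}$. Interpolation with $\langle|Dy|^s\rangle_{Q_j}\le Cr_j^{-n}$ bounds its $L^{p'}$ mean by $Cr_j^{1/2}$. As $2p'\le p_0^*$, the second term has $L^{p'}$ mean at most $Cr_j(j+1)^2$. The third is at most $Cr_j^\gamma$.

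Hence $\langle|T|^{p'}\rangle_{Q_j}^{1/p'}\le Cr^\gamma\theta_0^{\gamma j}$. For small $r$, Proposition 2 gives the claim for $j+1$. Campanato's criterion concludes the proof. ∎

Call an admissible pair *tame* if its state is $C^\infty$ on a dense open subset of $\Omega$.

**Proposition 10.** *Let $\beta\in C^\infty(\mathbb R^n)$.*

1. *For $g\in\mathcal D(\Omega)$ and $K\ge0$ there is a tame pair of the form $(g-Ky,y)$.*
2. *Let $(u,y)$ be tame, with $y$ smooth near $x_0$. Then $(u,y)$ is a limit in $L^2\times V_2$ of tame pairs whose states are constant near $x_0$ and equal to $y$ outside arbitrarily small neighbourhoods of $x_0$.*

*Proof.* 1. Lemma 3 and Proposition 7 give a solution $y\in V_2$, and $g-Ky\in L^6$. In any ball, either $y$ is a rigid motion, or Proposition 9 gives a smaller ball where $Dy$ is Hölder continuous and nonzero. There $S$ is smooth, so difference quotients and Lemma 2 show that $y$ is smooth.

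2. Take $x_0=0$. Near $0$, write $y-y(0)=\operatorname{curl}\Psi$ with $\Psi$ smooth and $\Psi=O(|x|^2)$. If $n=2$, $\Psi$ is a stream function. Let $\chi$ be a logarithmic cut-off, equal to $1$ on $B_{r^2}$, supported in $B_r$, with $|\nabla^j\chi|\le C|x|^{-j}/|\log r|$ for $1\le j\le3$.

Put $\zeta=\operatorname{curl}(\chi\Psi)$. Then $|\nabla\zeta|\le C$, and $\|\zeta\|_{W^{2,2}}\to0$ as $r\to0$. The field $y-\zeta$ is constant near $0$. Moreover, $\mathcal N_\beta(y-\zeta)-\mathcal N_\beta y$ is a function supported in $B_r$ and bounded by $C(1+|\nabla^2\zeta|)$. It therefore tends to zero in $L^2$, and we add it to $u$. ∎

Let $\|\cdot\|_*$ be the dual norm of $V_{p_0}$, this space being normed by $\|D\varphi\|_{p_0}$.

**Proposition 11.** *For every $R\ge1$ there are $K\in\mathbb N$ and $C$, independent of $\beta$, with the following property. If $y,\bar y\in V_2$ satisfy*

$$\mathcal N_\beta y+Ky=g,\qquad\|g\|_2\le3KR,\qquad\|\bar y\|_{1,2}\le R,\qquad\|\mathcal N_\beta\bar y+K\bar y-g\|_*\le\delta\le1,$$

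*then $\|y-\bar y\|_2\le C\delta$.*

*Proof.* Testing with $y$ gives $\|y\|_2\le3R$. Put $z=y-\bar y$ and $X=\|Dz\|_{p_0}$. When we test the difference of the equations with $z$, the convective terms reduce to $(z\cdot\nabla\bar y,z)$. By (2.1), (3.1) and (3.4),

$$cX^2(1+X)^{p_0-2}+K\|z\|_2^2\le\delta X+C\|z\|_2^{2-p_c}X^{p_c},$$

with $c,C$ independent of $K$. Since $p_0>p_c$ and $\|z\|_2\le4R$, this bounds $X$ independently of $K$. Young's inequality then gives $cX^2+K\|z\|_2^2\le\delta X+C'\|z\|_2^2$. For $K\ge C'$ we conclude that $\|z\|_2\le CX\le C\delta$. ∎

*Proof of Theorem 2. Step 1: the flows to be excluded.* Let $(B_k,E_k)$ run infinitely often through all pairs formed by a rational ball in $\Omega$ and a nonzero rational matrix in $\mathbb S$. Let $\mathcal F_k(\beta)$ be the set of $y\in V_s$ that solve $\mathcal N_\beta y=u$ with $\|u\|_2+\|y\|_{1,s}\le k$ and satisfy one of the following conditions:

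* (a) $\|u\|_{n+1/k}\le k$ and $\|y\|_2\ge1/k$;
* (b) $|Dy-E_k|\le\frac12\varepsilon_1|E_k|$ almost everywhere in $B_k$.

Suppose that $\beta_j\to\beta$ uniformly and $y_j\in\mathcal F_k(\beta_j)$. By Proposition 8, a subsequence converges in $W^{1,p_1}$ to an element of $\mathcal F_k(\beta)$. In particular, the condition $\mathcal F_k(\beta)=\emptyset$ is open under uniform convergence of exponents.

Likewise, for each $\Lambda$, the flows of type (a) for all $\Lambda$-Lipschitz exponents form a compact subset of $W^{1,p_1}$ that does not contain $0$. Apply Proposition 9 to this set and add the pair $(B_k,E_k)$. We obtain finitely many balls $B^i$ and matrices $E^i\ne0$ such that, for every $\Lambda$-Lipschitz $\beta$ and every $y\in\mathcal F_k(\beta)$,

$$|Dy-E^i|\le\tfrac12\varepsilon_1|E^i|\quad\text{in }B^i\text{ for some }i. \tag{5.2}$$

*Step 2: construction of $\alpha$.* Let $\mathcal D_0\subset\mathcal D(\Omega)$ be countable and dense in $L^2$. Let $(g_k,K_k)$ run infinitely often through $\mathcal D_0\times\mathbb N$. Start with $\alpha_1=(p_0+p_1)/2$.

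At step $k$ we are given a smooth exponent $\alpha_k$, constant outside a compact subset of $\Omega$, with values in $(p_0,p_1)$ and $[\alpha_k]_{\log}<L+1$. We are also given a list of $k-1$ tame pairs for $\alpha_k$. Add to the list a $k$-th tame pair $(g_k-K_ky_k,y_k)$, provided by Proposition 10.

Take the balls in (5.2) for $\Lambda=C\|\nabla\alpha_k\|_\infty$, where $C$ is a large dimensional constant. Choose distinct points $x^i\in B^i$ near which all $k$ states are smooth. By Proposition 10, we can change each pair by at most $2^{-k}$ in $L^2\times V_2$ so that all the states become constant near every $x^i$.

Choose small cubes $Q^i$ centred at $x^i$, such that the cubes $2Q^i\Subset B^i$ are disjoint and all the states are constant on them. With cut-off functions $\chi_i$ between $Q^i$ and $2Q^i$, put

$$\tilde\alpha=\alpha_k+\sum_i\chi_i\big(\alpha_k(x^i)-\alpha_k\big).$$

This exponent is $\Lambda$-Lipschitz and constant on each $Q^i$. As the cubes shrink, it tends to $\alpha_k$ uniformly, and hence also in $[\cdot]_{\log}$. We fix the cubes so small that $[\tilde\alpha]_{\log}<L+1$.

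Define $\alpha_{k+1}$ by replacing $\tilde\alpha$ in each $Q^i$ by the exponent of Proposition 6. We use $p=\alpha_k(x^i)$, $E=E^i$, a small $\varsigma$, and a number $M$ that bounds $\|u-y\cdot\nabla y\|_m+\|y\|_{1,s}$ whenever $\|u\|_2+\|y\|_{1,s}\le k$. For small $\varsigma$, three facts hold.

* The listed pairs are tame for $\alpha_{k+1}$, because their strains vanish wherever the exponent has changed.
* We have $[\alpha_{k+1}]_{\log}<L+1$. At distances below a fixed small number, $\tilde\alpha$ contributes less than $1/2$ and the added function at most $L$. At larger distances, the added function contributes $O(\varsigma)$.
* We have $\mathcal F_k(\alpha_{k+1})=\emptyset$. Otherwise, along a sequence $\varsigma\to0$, elements of these sets would converge in $W^{1,p_1}$ to an element of $\mathcal F_k(\tilde\alpha)$. By (5.2) and (3.3), they would eventually satisfy $\mathcal E(y;Q^i,E^i)\le\varepsilon_1$ for some $i$, contrary to Proposition 6.

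The difference $\|\alpha_{k+1}-\alpha_k\|_\infty$ can be made as small as we wish. We may therefore arrange that $\alpha_k\to\alpha$ uniformly and that, for every $k$, the limit lies in a neighbourhood of $\alpha_{k+1}$ on which $\mathcal F_k$ is empty. Then $[\alpha]_{\log}\le L+1$ and $\mathcal F_k(\alpha)=\emptyset$ for all $k$.

A nonzero flow as in assertion 1 would belong to some $\mathcal F_k(\alpha)$, by (a) if $u\in L^q$ and by (b) if $y\in C^1(\Omega)$. This proves assertion 1.

*Step 3: admissible competitors.* The successive versions of the $k$-th pair converge in $L^2\times V_2$. Their limit is admissible for $\alpha$ and lies within $2^{1-k}$ of $(g_k-K_ky_k,y_k)$. We deduce the following property.

**(V)** *If $\bar y\in V_2$, $\|\bar y\|_{1,2}\le R$, $\|\bar u\|_2\le R$ and $\|\mathcal N_\alpha\bar y-\bar u\|_*<\delta\le1$, then there is an admissible pair within $C_R\delta$ of $(\bar u,\bar y)$ in $L^2\times L^2$.*

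Indeed, take $R\ge1$ and let $K$ be given by Proposition 11. Choose $g\in\mathcal D_0$ with

$$\|g-\bar u-K\bar y\|_2\le\delta,\qquad\|\mathcal N_\alpha\bar y+K\bar y-g\|_*<\delta .$$

Since $(p_1-1)p_0'\le2$, we have $S_{\alpha_k}(D\bar y)\to S_\alpha(D\bar y)$ in $L^{p_0'}$. The second inequality therefore holds with $\alpha_k$ in place of $\alpha$ for large $k$. Take such a $k$ with $(g_k,K_k)=(g,K)$ and $2^{1-k}\le\delta$. Proposition 11 gives $\|y_k-\bar y\|_2\le C\delta$, and hence $\|g-Ky_k-\bar u\|_2\le C_R\delta$. This proves (V).

*Step 4: nonexistence.* Suppose that $(u,y)$ solves $(P_\alpha)$. We first show that $u$ is better than square integrable. Such a gain is usually read from the adjoint equation [7, 4]; here it follows from (V).

Let $v\in L^2$, and apply (V) to $(u+tv,y)$ for small $t$. The residual is at most $C|t|\|v\|_m$, and $J$ is Lipschitz on bounded subsets of $L^2\times L^2$. Hence

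$$J(u,y)\le J(u+tv,y)+C|t|\|v\|_m ,$$

with $C$ independent of $v$. Letting $t\to0$ from both sides gives $\nu|(u,v)|\le C\|v\|_m$. Thus $u\in L^{p_0^*}$. Since $p_0^*>n$, assertion 1 gives $y=0$. The minimum of $J$ is therefore at least $\frac12\|y_d\|_2^2$.

As $y_d$ is not a gradient, there is $\varphi\in\mathcal V$ with $(y_d,\varphi)>0$. The pair $(-t\operatorname{div}D\varphi,\ t\varphi)$ has residual $O(t^2)$. By (V), there are admissible pairs with cost

$$\tfrac12\|y_d\|_2^2-t(y_d,\varphi)+O(t^2).$$

For small $t>0$ this is less than the minimum, a contradiction. ∎
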